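\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Td}{T_{\mathrm{dir}}}
\newcommand{\Tu}{T_{\mathrm{und}}}

\begin{document}
\title{Sharp speed limits for dynamic task allocation by switching transformations near the opinion-forming bifurcation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switching transformations move agents between two tasks by changing edge signs in a network with nonlinear opinion dynamics. We determine how often this can be done. Let the agents have unit damping and common attention $(1+\mu)u^*$, where $u^*$ is the bifurcation point of a fixed strongly connected graph, and let every agent change task at least once in every $T$ time units. We prove that all opinions decay to zero if $T<\pi/\sqrt{2\mu+\mu^2}$, however the edge weights vary in $[-1,1]$. On undirected graphs they decay even when $T\le(2\pi-o(1))/(\mu\ln(1/\mu))$ as $\mu\to0$, uniformly in the graph. Both bounds are sharp as $\mu\to0$, constants included. For $\tanh$ and similar saturations, and for each small $\mu$, we construct regular graphs and switching schedules that approach the bounds while every agent follows every command. The undirected examples have inverse-square long-range links. Undirected graphs with a fixed spectral gap, such as complete graphs, are slower by at least a logarithmic factor.
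\end{abstract}

\section{Introduction}
Teams that operate for a long time must rotate their duties. Each robot in a monitoring team, for instance, has to leave its post to recharge and later return. An allocation mechanism for such a team must reassign every member repeatedly, and the reassignments must not erode the team's commitment to its tasks.

We study the mechanism of Bizyaeva, Amorim, Santos, Franci and Leonard \cite{source}, which is built on the nonlinear opinion dynamics of \cite{tunable}. The sign of an opinion selects one of two tasks, and an agent changes task by reversing the signs of its edges. The analysis in \cite{source} concerns one such \emph{switching transformation}, applied near equilibrium. We ask how quickly switches can follow one another. Whenever an opinion passes through zero it stops reinforcing its neighbors. The network can make up this loss only through the relative excess $\mu$ of attention over its bifurcation value.

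Changing signs have been studied mostly for linear averaging dynamics \cite{altafini}. There, opinions converge to zero under suitable connectivity when no single bipartition remains consistent with the signs \cite{proskurnikov,liu}, and dwell-time conditions guarantee stability when agents join or leave \cite{open}. For nonlinear dynamics with fixed signs, frustration delays the bifurcation \cite{fontan} and directed signed graphs can generate oscillations \cite{multitopic}. To our knowledge, no earlier work determines the shortest period at which all agents can keep changing sign.

The closest mathematical work concerns pursuit. On the $n$-cycle, an optimal hunter catches an optimal rabbit within $n$ steps with probability of order $1/\ln n$ \cite{adler}, and a Cauchy random walk is an order-optimal strategy for the rabbit \cite{rabbit}. We take the idea for our undirected example from these papers. For reversible Markov chains, \cite{surprise} bounds $\sum_y\sup_t p^t(x,y)$ by a logarithm that grows with the size of the chain. Our lower bound requires a related estimate that does not depend on size and has the exact constant.

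We make three contributions. First, we bound the rotation period from below on every strongly connected graph, for every law that keeps the edge weights in $[-1,1]$. Second, we show that on undirected graphs, as $\mu\to0$, the bound rises from order $\mu^{-1/2}$ to $2\pi/(\mu\ln(1/\mu))$, and to order $1/\mu$ when the spectral gap is fixed. Third, we show that switching transformations alone attain the two general bounds asymptotically, on graphs chosen for the given $\mu$ and within the attention range used in \cite{source}. Thus, once the graph is well chosen, no other such edge law improves on switching to leading order.

Section II fixes notation and Section III states the problem. We prove the lower bounds in Section IV and construct the matching networks in Section V. Section VI draws consequences for robot teams, and Section VII concludes.

\section{Notation and Mathematical Preliminaries}
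The relations $\preceq,\succ$ and the absolute value $|\mb x|$ are entrywise. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mb 1$ for the all-ones vector, $\mb e_i$ for a coordinate vector, and $\ii=\sqrt{-1}$.

The communication graph $\Gamma$ is a simple, strongly connected directed graph on $N\ge2$ vertices, with $0/1$ adjacency matrix $A^+=(a^+_{ik})$. It is \emph{undirected} if $A^+$ is symmetric. Let $\lambda^*$ be the Perron--Frobenius eigenvalue of $A^+$, with right and left eigenvectors $\mb v,\mb w\succ\mb 0$. For undirected graphs we take $\mb v=\mb w$ of unit norm. Among the other eigenvalues, $\lambda_2$ has the largest real part.

A \emph{switching schedule} assigns to each agent a piecewise constant sign $\theta_i(t)\in\{1,-1\}$. It produces the structurally balanced adjacency matrix $A(t)=\Theta(t)A^+\Theta(t)$, where $\Theta=\operatorname{diag}(\theta_i)$. Agent $i$ is \emph{switched} when $\theta_i$ changes.

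We use two standard facts. Wirtinger's inequality states that $\int_a^b\dot f^2\ge\pi^2(b-a)^{-2}\int_a^bf^2$ for Lipschitz $f$ with $f(a)=f(b)=0$. By Barbalat's lemma, a square-integrable Lipschitz function on $[0,\infty)$ tends to zero.

\section{Opinion Dynamics under Repeated Switching}
The opinions $\mb x\in\R^N$ follow the model of \cite{source,tunable},
\begin{equation}\label{eq:model}
\dot{\mb x}=-d\,\mb x+uS\big(\alpha\mb x+\gamma A(t)\mb x\big),
\end{equation}
with $d,u,\gamma>0$ and $\alpha\ge0$. The saturation $S$ acts entrywise. It is odd, bounded, increasing and $C^3$, with $S'(0)=1$, $S''(y)<0$ for $y>0$, and $S'''(0)<0$. An example is $\tanh$. The lower bounds use only that $S$ is bounded and $|S(y)|\le|y|$.

We call $A(t)$ \emph{admissible} if it is measurable and $|a_{ik}(t)|\le a^+_{ik}$. This covers switching schedules and the smooth edge dynamics of \cite{source}. It also covers feedback laws, unbalanced signs, and $a_{ik}\ne a_{ki}$ on an undirected graph. All solutions below have admissible $A(t)$. They are bounded and Lipschitz because $S$ is bounded.

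For a fixed balanced signature, the origin loses stability at $u^*=d/(\alpha+\gamma\lambda^*)$. It has exactly one unstable direction for $u^*<u<u_2$, where $u_2=d/(\alpha+\gamma\operatorname{Re}\lambda_2)$ if the denominator is positive and $u_2=\infty$ otherwise. This is the range used in \cite{source}. We measure time in units of $1/d$, so that $d=1$, and put
\[
g=1+\mu=\frac{u}{u^*}>1,\qquad P=\frac{\alpha I+\gamma A^+}{\alpha+\gamma\lambda^*}.
\]
Every solution satisfies, almost everywhere,
\begin{equation}\label{eq:dom}
|\dot{\mb x}+\mb x|\preceq gP|\mb x|,\qquad
\tfrac{d}{dt}|\mb x|\preceq\big(\mu I-g(I-P)\big)|\mb x|.
\end{equation}

\begin{definition}[Rotation]
A solution \emph{rotates within time $T$} if, for all sufficiently large $t$, every $x_i$ has a zero in $[t,t+T]$. It \emph{collapses} if $\mb x(t)\to\mb 0$.
\end{definition}

If every agent changes task at least once in every $T$ time units, then the solution rotates within time $T$. The critical periods will be
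\[
\Td(\mu)=\frac{\pi}{\sqrt{2\mu+\mu^2}},\qquad
\Tu(\mu)=\frac{2\pi}{\mu\ln(1/\mu)} .
\]

\section{Speed Limits for Arbitrary Edge Laws}
In the proofs we shift time so that the rotation condition holds for all $t\ge0$.

\subsection{Directed graphs}
The first bound adapts the classical use of Wirtinger's inequality to bound periods of Lipschitz differential equations \cite{busenberg}.

\begin{theorem}[Speed limit on all graphs]\label{thm:dir}
For every $\mu>0$, a solution that rotates within time $T<\Td(\mu)$ collapses.
\end{theorem}
\begin{proof}
Let $\|\mb x\|_*^2=\sum_i w_ix_i^2/v_i$. Cauchy--Schwarz gives $(P|\mb x|)_i^2\le v_i\sum_kP_{ik}x_k^2/v_k$, so $\|P|\mb x|\|_*\le\|\mb x\|_*$. By \eqref{eq:dom}, $\|\dot{\mb x}+\mb x\|_*^2\le g^2\|\mb x\|_*^2$. Expanding and integrating,
\begin{equation}\label{eq:kinetic}
\int_0^t\|\dot{\mb x}\|_*^2\le(g^2-1)\int_0^t\|\mb x\|_*^2+\|\mb x(0)\|_*^2 .
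\end{equation}
Apply Wirtinger's inequality on each maximal interval on which $x_i\neq0$. These intervals have length at most $T$, and those cut off by $0$ or $t$ contribute a bounded amount. Hence the left side of \eqref{eq:kinetic} is at least $(\pi/T)^2\int_0^t\|\mb x\|_*^2-O(1)$. Since $(\pi/T)^2>g^2-1$, the solution is square-integrable, and Barbalat's lemma applies.
\end{proof}

\subsection{The cost of one round on an undirected graph}\label{sec:round}
We next estimate how much amplitude a symmetric diffusion loses when each coordinate must vanish once. In this subsection $T$ is large and $\beta=1/(T\ln^2T)$. The matrix $L$ is symmetric, has nonpositive off-diagonal entries and spectrum in $[\beta,5]$, and satisfies $L\mb v=\beta\mb v$ with $\mb v\succ\mb 0$. In particular $e^{-tL}$ has nonnegative entries for $t\ge0$. The times $t_1,\dots,t_N$ lie in an interval of length $T$. Asymptotic notation refers to $T\to\infty$ and is uniform in $N$, $L$, the times $t_i$, and the vectors involved.

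Set $E_\omega=\operatorname{diag}(e^{\ii\omega t_i})$ and
\[
G_{ik}=\begin{cases}(e^{-(t_i-t_k)L})_{ik},&t_i>t_k,\\0,&t_i\le t_k.\end{cases}
\]
The entry $G_{ik}$ measures how much of the loss at agent $k$ has reached agent $i$ by time $t_i$.

\begin{lemma}[Logarithmic overlap]\label{lem:norm}
1) The matrix $\Sigma=I+G+G^\top$ is positive semidefinite, and $\|\Sigma\|\le(1/\pi+o(1))\ln T$. 2) Define $G^{(r)}$ like $G$, with $L/r$ in place of $L$. For large $T$ and all $r\ge1$, $\|G-G^{(r)}\|\le(r-1)\ln T$.
\end{lemma}
\begin{proof}
We have $\Sigma_{ik}=(e^{-|t_i-t_k|L})_{ik}$, so Fourier inversion gives
\[
\Sigma=\frac1{2\pi}\int_\R E_\omega\,2L(L^2+\omega^2I)^{-1}E_\omega^*\,d\omega .
\]
The integrand is positive semidefinite, with norm at most $\min\{2/\beta,\,1/|\omega|,\,10/\omega^2\}$. Thus $\|\Sigma\|\le(12+\ln(1/\beta))/\pi$, which proves 1).

For an eigenvalue $\lambda$ of $L$, the function equal to $e^{-t\lambda}-e^{-t\lambda/r}$ for $t>0$ and to zero otherwise is continuous and integrable. Its Fourier transform has modulus
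\[
\frac{(r-1)\lambda}{|\lambda+\ii\omega|\,|\lambda+\ii r\omega|}\le\frac{(r-1)\lambda}{\lambda^2+\omega^2}.
\]
The same inversion and integral bound prove 2).
\end{proof}

To obtain the exact constant we also need $G$ and $G^\top$ to act alike on slowly varying vectors. We split $G$ by time scale and show that different scales are almost orthogonal, in the spirit of the Cotlar--Stein lemma \cite{stein}.

\begin{lemma}[Asymptotic symmetry]\label{lem:sym}
If $\mb z\in\R^N$ satisfies $\|\mb z\|\le1$ and $\langle\mb z,L\mb z\rangle\le1/T$, then $\|(G-G^\top)\mb z\|=o(\ln T)$.
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1)$ and a smooth $\chi\ge0$ supported in $[1,1+\delta]$ with $\int\chi(r)\,dr/r=1$. Write $\chi(r)=\int\hat\chi(\omega)e^{\ii\omega r}d\omega$. Constants $C$ depend only on $\chi$. By Lemma \ref{lem:norm}, the matrix $\tilde G=\int\chi(r)G^{(r)}dr/r$ is within $\delta\ln T$ of $G$. Substituting $s=(t_i-t_k)/r$ in each entry gives $\tilde G=\int_0^TG_s\,ds/s$, where
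\begin{align}
(G_s)_{ik}&=\chi\big((t_i-t_k)/s\big)\,(e^{-sL})_{ik},\label{eq:Gs1}\\
G_s&=\int\hat\chi(\omega)\,E_{\omega/s}\,e^{-sL}E_{\omega/s}^*\,d\omega.\label{eq:Gs2}
\end{align}
Since $\int\hat\chi=\chi(0)=0$ and $\|e^{-sL}-I\|\le5s$, we have $\|G_s\|\le Cs$. So the range $s\le1$ contributes at most $C$ in norm.

Let $\boldsymbol\psi_s=(G_s-G_s^\top)\mb z$. We claim that
\begin{equation}\label{eq:orth}
|\langle\boldsymbol\psi_s,\boldsymbol\psi_{s'}\rangle|\le C\sqrt{s/s'}\qquad(1\le s\le s'\le T).
\end{equation}
By \eqref{eq:Gs2}, $\boldsymbol\psi_{s'}$ is the integral against $(\hat\chi(\omega)-\hat\chi(-\omega))\,d\omega$ of the vectors
\[
\mb h=E_{\omega/s'}\mb f,\qquad\mb f=e^{-s'L}E_{\omega/s'}^*\mb z .
\]
Here $\|\mb f\|\le1$ and $\mb f^*L\mb f\le1/s'$. Put $Q=e^{-sL}$. We have $\mb h^\top\boldsymbol\psi_s=\sum_{i,k}(G_s)_{ik}(h_iz_k-h_kz_i)$, and by \eqref{eq:Gs1} only pairs with $|t_i-t_k|\le2s$ contribute. Therefore
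\[
|\mb h^\top\boldsymbol\psi_s|\le C\sum_{i,k}Q_{ik}\Big(|f_iz_k-f_kz_i|+\frac{2|\omega|s}{s'}|f_k||z_i|\Big).
\]
The second terms sum to at most $2|\omega|s/s'$, because $\|Q\|\le1$. For the first terms, let $c_{ik}=Q_{ik}v_iv_k$, $\tilde f_i=f_i/v_i$ and $\tilde z_i=z_i/v_i$. Since $Q\mb v\preceq\mb v$,
\begin{gather*}
\textstyle\sum_{i,k}c_{ik}|\tilde f_i|^2\le1,\\
\textstyle\sum_{i,k}c_{ik}|\tilde f_i-\tilde f_k|^2\le2\,\mb f^*(I-Q)\mb f\le2s/s',
\end{gather*}
and the same bounds hold for $\mb z$. Now
\[
Q_{ik}|f_iz_k-f_kz_i|\le c_{ik}\big(|\tilde f_i||\tilde z_k-\tilde z_i|+|\tilde z_i||\tilde f_i-\tilde f_k|\big),
\]
so by Cauchy--Schwarz the first terms sum to at most $2\sqrt{2s/s'}$. Integrating in $\omega$ proves \eqref{eq:orth}, as $\hat\chi$ decays rapidly.

Integrating \eqref{eq:orth} gives $\|\int_1^T\boldsymbol\psi_s\,ds/s\|^2\le C\ln T$. Hence $\|(G-G^\top)\mb z\|\le2\delta\ln T+C\sqrt{\ln T}$, and $\delta$ was arbitrary.
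\end{proof}

\begin{proposition}[Loss in one round]\label{prop:loss}
Fix $\delta>0$ and let $\tau=(1+2\delta)T$. Let $\mb y\succeq\mb 0$ be absolutely continuous on $[0,\tau]$ with $\dot{\mb y}\preceq-L\mb y$. If each $y_i$ vanishes at some $t_i\in[\delta T,(1+\delta)T]$, then
\[
\|\mb y(\tau)\|\le\Big(1-\frac{2\pi-o(1)}{\ln T}\Big)\|\mb y(0)\|.
\]
\end{proposition}
\begin{proof}
We may assume that $\mb f=\mb y(0)$ is a unit vector. Fix $K>0$ and let $\sigma=K/\ln T<1$. Let $\tilde{\mb y}$ start at $\mb f$ and solve $\dot{\tilde{\mb y}}=-L\tilde{\mb y}$, except that at time $t_i$ its $i$th coordinate is multiplied by $1-\sigma$. Then $\mb y\preceq\tilde{\mb y}$. Indeed, the flow preserves this order, and so do the jumps because $y_i(t_i)=0$.

Let $\rho=\|\tilde{\mb y}(\tau)\|$. We may assume $\rho\ge1-2\pi/\ln T$, since otherwise we are done. Let $b_i\ge0$ be the amount removed at $t_i$, and define
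\begin{gather*}
\mb z=e^{-\tau L}\mb f,\qquad\mb h=\tilde{\mb y}(\tau)/\rho,\\
p_i=(e^{-t_iL}\mb f)_i,\qquad q_i=(e^{-(\tau-t_i)L}\mb h)_i .
\end{gather*}
All these vectors are nonnegative. Variation of constants, evaluated just before each $t_i$ and at $\tau$, gives
\begin{equation}\label{eq:duhamel}
(\sigma^{-1}I+G)\mb b=\mb p,\qquad\rho=\langle\mb h,\mb z\rangle-\langle\mb q,\mb b\rangle .
\end{equation}

We first show that $\mb p$ and $\mb q$ are close to $\mb z$. By \eqref{eq:duhamel}, $\langle\mb h,e^{-\tau L}\mb f\rangle\ge1-o(1)$. So $\|\mb z\|$ and $\|e^{-\tau L}\mb h\|$ are $1-o(1)$, and $\|\mb h-\mb z\|=o(1)$. From $|\mb p-\mb z|\preceq\int_{\delta T}^\tau|Le^{-tL}\mb f|\,dt$ we get
\[
\|\mb p-\mb z\|^2\le\tau^2\|Le^{-\delta TL}\mb f\|^2\le C_\delta(1-\|\mb z\|^2)=o(1).
\]
Here we used $(\tau\lambda)^2e^{-2\delta T\lambda}\le C_\delta(1-e^{-2\tau\lambda})$ for $\lambda\ge0$. Since $\tau-t_i\ge\delta T$, the same argument gives $\|\mb q-e^{-\tau L}\mb h\|=o(1)$. Also $\|\mb h-e^{-\tau L}\mb h\|^2\le1-\|e^{-\tau L}\mb h\|^2=o(1)$. Thus $\|\mb q-\mb z\|=o(1)$. Finally, $\mb 0\preceq\mb b\preceq\sigma\mb p$ gives $\|\mb b\|=O(1/\ln T)$.

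Let $H=(\sigma^{-1}-\frac12)I+\frac12\Sigma$ be the symmetric part of $\sigma^{-1}I+G$. By Lemma \ref{lem:norm} it is positive semidefinite and
\[
\|H\|\le\big(\tfrac1K+\tfrac1{2\pi}+o(1)\big)\ln T .
\]
Since $\langle\mb z,L\mb z\rangle\le\sup_{\lambda\ge0}\lambda e^{-2\tau\lambda}\le1/T$, Lemma \ref{lem:sym} gives
\[
\langle H\mb b,\mb z\rangle=\langle\mb p,\mb z\rangle+\tfrac12\langle\mb b,(G-G^\top)\mb z\rangle=1+o(1).
\]
Cauchy--Schwarz for the form $H$ now yields $1-o(1)\le\|H\|\langle\mb b,H\mb b\rangle=\|H\|\langle\mb b,\mb p\rangle$. As $\langle\mb b,\mb q-\mb p\rangle=o(1/\ln T)$,
\[
1-\rho\ge\langle\mb q,\mb b\rangle\ge\frac{(\frac1K+\frac1{2\pi})^{-1}-o(1)}{\ln T}.
\]
The proposition follows because $K$ was arbitrary.
\end{proof}

\subsection{Undirected graphs}
\begin{theorem}[Speed limit on undirected graphs]\label{thm:und}
For every $\varepsilon\in(0,1)$ there is $\mu_0>0$, depending only on $\varepsilon$, with the following property. If $\Gamma$ is undirected and $\mu<\mu_0$, then every solution that rotates within time $(1-\varepsilon)\Tu(\mu)$ collapses exponentially fast.
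\end{theorem}
\begin{proof}
Let $T=(1-\varepsilon)\Tu(\mu)$. As $\mu\to0$ we have $T\to\infty$ and $\mu T\ln T\to2\pi(1-\varepsilon)$. For small $\mu$ the matrix $L=g(I-P)+\beta I$ meets the conditions of Section \ref{sec:round}. By \eqref{eq:dom}, $\mb y=e^{-(\mu+\beta)t}|\mb x|$ satisfies $\dot{\mb y}\preceq-L\mb y$. Apply Proposition \ref{prop:loss} with $\delta=\varepsilon/2$. Over every interval of length $\tau=(1+\varepsilon)T$, the norm $\|\mb x\|$ is multiplied by at most
\[
\exp\Big((\mu+\beta)\tau-\frac{2\pi-o(1)}{\ln T}\Big)=\exp\Big(-\frac{2\pi\varepsilon^2-o(1)}{\ln T}\Big).
\]
This is less than one for small $\mu$.
\end{proof}

Well-connected graphs cannot reach this limit.

\begin{proposition}[A fixed spectral gap costs a logarithm]\label{prop:gap}
Let $\Gamma$ be undirected, and let the second eigenvalue of $P$ be at most $1-\Delta$, where $0<\Delta\le1$. If $\mu\le\Delta/10$, then every solution that rotates within time $T=\sqrt\Delta/(10\mu)$ collapses.
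\end{proposition}
\begin{proof}
Suppose not. Then $\mathcal E=\int_0^t\|\mb x\|^2\to\infty$ by Barbalat's lemma. Write $|\mb x|=m\mb v+\mb r$ with $\mb r\perp\mb v$. By \eqref{eq:dom}, $\dot m\le\mu m$ and $\frac12\frac{d}{dt}\|\mb x\|^2\le\mu\|\mb x\|^2-\Delta\|\mb r\|^2$. With \eqref{eq:kinetic} this gives
\[
\int_0^t\!\|\mb r\|^2\le\frac\mu\Delta\mathcal E+O(1),\qquad\int_0^t\!\|\dot{\mb r}\|^2\le3\mu\mathcal E+O(1).
\]
Split time into intervals $W$ of length $T$, and let $t_i\in W$ be a zero of $x_i$. Then
\[
Tv_i^2m(t_i)^2=Tr_i(t_i)^2\le\int_W\big(r_i^2+2T|r_i\dot r_i|\big).
\]
On the next interval, $m^2\le e^{4\mu T}m(t_i)^2\le\frac32m(t_i)^2$. Sum over $i$ and $W$, apply Cauchy--Schwarz, divide by $\mathcal E$, and let $t\to\infty$. The result is
\[
\tfrac23(1-\mu/\Delta)\le\mu/\Delta+2\sqrt3\,\mu T/\sqrt\Delta .
\]
The left side is at least $0.6$ and the right side is below $0.45$, a contradiction.
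\end{proof}

\section{Switching Schedules that Attain the Limits}
The lower bounds ask only that opinions keep touching zero. Our examples meet a stronger requirement: starting from equilibrium, every agent follows every command. In this section $S,\alpha,\gamma$ are fixed, and constants may depend on them.

\subsection{From a traveling profile to a network}
We place $n$ sites on a circle and send a switching front around it with period $T$. Each site holds two equal cells of agents, which are switched a time $\ell$ apart. Switching one cell makes the two cells cancel, so the neighbors see the site reset to zero. This permits comparison with a cooperative linear system.

A \emph{profile} consists, for each large $n$, of a probability vector $(p_l)_{l\in\Z_n}$, numbers $\nu>0$ and $8\ln n\le\ell\le T/2$, and Lipschitz functions $\phi_j:\R\to[0,1]$, $j\in\Z_n$, such that:
\begin{itemize}
\item[P1.] $\phi_j=0$ on $jT/n+a\ell+T\Z$ for $a=0,1$;
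\item[P2.] $\dot\phi_j+\phi_j\le(1+\nu)\sum_lp_l\phi_{j-l}$ almost everywhere;
\item[P3.] $\sum_j\phi_j\ge n/2$ at all times;
\item[P4.] $\max_lp_l\ge3/4$, $n^3\nu\to\infty$, and, uniformly in $m\not\equiv0$, $\sum_lp_l\cos(2\pi lm/n)\le1-(4-o(1))\nu$.
\end{itemize}

A profile determines a network in three steps.

\textit{\textbf{Step 1.} Choose the agents.} Set $k_l=\lfloor n^4p_l\rfloor+2$ and $R=2\max_lk_l+1$. The agents are the triples $(j,a,r)\in\Z_n\times\Z_2\times\Z_R$. Those with given $(j,a)$ form a \emph{cell} of site $j$.

\textit{\textbf{Step 2.} Choose the edges.} The neighbors of $(j,a,r)$ are all $(j-l,a',r\pm r')$ with $l\in\Z_n$, $a'\in\Z_2$ and $1\le r'\le k_l$. This Cayley graph is simple, strongly connected and regular of degree $k=4\sum_lk_l$. It has $O(n^5)$ vertices and is undirected if $p_l=p_{-l}$ for all $l$.

\textit{\textbf{Step 3.} Choose the schedule.} Start with $\Theta=I$ and with $\mb x$ at the positive equilibrium $x^*\mb 1$. For $a=0,1$, switch cell $(j,a)$ at the positive times in $jT/n+a\ell+T\Z$.

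\begin{lemma}[Tracking]\label{lem:track}
Given a profile, let $\mu\to0$ and $n\to\infty$ with $\nu/\mu\to\kappa\in(1/4,1)$. Fix $0<\eta<\sqrt{1-\kappa}$. For small $\mu$:
\begin{enumerate}
\item each $x_i$ changes sign exactly once after each switch of agent $i$, within time $4\ln n$, and has no other zeros;
\item $\frac1N\sum_i\theta_ix_i\ge(\eta/2-n^{-4})x^*$ at all times;
\item $u<u_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi=(\alpha+\gamma k)x^*$, the positive root of $\xi=gS(\xi)$, and let $F(z)=gS(\xi z)/\xi$. Then $F$ is odd, increasing, $g$-Lipschitz and concave on $[0,1]$, with $F(1)=1$. Write $S(y)=y-cy^3+o(y^3)$ with $c>0$. Then $c\xi^2\sim\mu$, so
\begin{equation}\label{eq:gain}
F(\eta)/\eta=1+(1-\eta^2+o(1))\mu .
\end{equation}

We use the switching change of coordinates of \cite{source}, $\mb y=\Theta\mb x/x^*$. Between switches $\dot{\mb y}=-\mb y+F(P\mb y)$, and a switch of agent $i$ negates $y_i$. Hence $\mb y$ stays in $[-1,1]^N$. By symmetry it has a common value $y_{j,a}$ on each cell. With $\bar y_j=(y_{j,0}+y_{j,1})/2$,
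\[
\dot y_{j,a}=-y_{j,a}+F(z_{j,a}),\quad z_{j,a}=c_*y_{j,a}+\sum_lc_l\bar y_{j-l},
\]
where $c_*=\alpha/(\alpha+\gamma k)$ and $c_l=4\gamma k_l/(\alpha+\gamma k)$. These weights sum to one, and for a constant $C$
\begin{equation}\label{eq:weights}
c_*=O(n^{-4}),\qquad c_l\ge(1-Cn^{-3})(p_l+n^{-4}).
\end{equation}

\emph{Switches act as resets.} Let $D_j=(y_{j,0}-y_{j,1})/2$. It is zero until the first switch at site $j$. Between switches at that site, $|D_j|$ decays at rate at least $1-gc_*\ge1/2$. Such switches are at least $\ell$ apart, and each replaces $\bar y_j$ by $\pm D_j$. So immediately after each of them,
\begin{equation}\label{eq:reset}
|\bar y_j|\le e^{-\ell/2}\le n^{-4}.
\end{equation}

\emph{The profile is a lower barrier.} Let $b_j=\bar y_j-\eta\phi_j$ and $Z_j=\sum_lp_l\phi_{j-l}\in[0,1]$. While $\min_jb_j\ge-2n^{-4}$, P3 and \eqref{eq:weights} give
\begin{equation}\label{eq:input}
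z_{j,a}\ge(1-Cn^{-3})\eta Z_j+\eta n^{-3}/4 .
\end{equation}
Concavity of $F$ then implies
\[
F(z_{j,a})\ge(1-Cn^{-3})F(\eta)Z_j\ge\eta(1+\nu)Z_j .
\]
The last step uses \eqref{eq:gain}, $\kappa<1-\eta^2$ and $n^{-3}=o(\mu)$. By P2, $\dot b_j\ge-b_j$ between switches. Initially $b_j\ge0$. It jumps only at switches at site $j$, after which $b_j\ge-n^{-4}$ by P1 and \eqref{eq:reset}. So $\min_jb_j$ stays at least $-n^{-4}$ and never reaches $-2n^{-4}$. Thus \eqref{eq:input} holds for all time, and averaging over $j$ proves 2).

\emph{Every agent follows.} By \eqref{eq:input} and $F(z)\ge z$ on $[0,1]$, we have $\dot y_i\ge-y_i+\eta n^{-3}/4$ between switches. A positive $y_i$ therefore stays positive until agent $i$ is switched. It then lies in $[-1,0)$ and increases through zero within time $\ln(1+4n^3/\eta)\le4\ln n$. This proves 1).

\emph{Spectrum.} The characters of $\Z_n\times\Z_2\times\Z_R$ form an eigenbasis of $P$. A character that is nontrivial on $\Z_2$ has eigenvalue $c_*$. If it is nontrivial on $\Z_R$, consider the $l$ with $p_l\ge3/4$. Its shifts $\pm r'$ exhaust $\Z_R\setminus\{0\}$, where the character sums to $-1$, so the eigenvalue has modulus at most $1/4+o(1)$. For the other nontrivial characters, \eqref{eq:weights} gives $\sum_l|c_l-p_l|=O(n^{-3})$, so by P4 the real part is at most $1-(4\kappa-o(1))\mu$. Since $4\kappa>1$, all these eigenvalues have real part less than $1/g$, which is 3).
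\end{proof}

\subsection{Two optimal profiles}
\begin{lemma}[Directed profile]\label{lem:dirprofile}
There is a profile with $T\sim n$ and $\nu\sim\pi^2/(2T^2)$.
\end{lemma}
\begin{proof}
Take $p_1=1$, $\vartheta=\pi/(n-9\ln n)$ and $\omega=\tan\vartheta$. Set
\[
T=n\vartheta/\omega,\qquad\ell=T-\pi/\omega,\qquad1+\nu=1/\cos\vartheta .
\]
Then $T\sim n$, $\ell\sim9\ln n$ and $\nu\sim\pi^2/(2n^2)$. Let $\Phi$ be the $T$-periodic function equal to $0$ on $[0,\ell]$ and to $\sin\omega(t-\ell)$ on $[\ell,T]$. Put $\phi_j(t)=\Phi(t-jT/n)$, so that P1 holds. When $\phi_j$ is at phase $\zeta\in(0,\pi)$ of the sine,
\[
\dot\phi_j+\phi_j=\frac{\sin(\zeta+\vartheta)}{\cos\vartheta}\le(1+\nu)\phi_{j-1}.
\]
Elsewhere the left side vanishes almost everywhere, so P2 holds. The average of the $\phi_j$ tends uniformly to $2/\pi$, which gives P3. Finally $1-\cos(2\pi/n)\sim4\nu$ gives P4.
\end{proof}

In this example influence travels with the front, so little of it is lost there. On an undirected circulant graph influence has no drift. With inverse-square weights, however, it spreads over a distance proportional to time, as does the Cauchy rabbit of \cite{rabbit}. At every time scale the front then meets depletion that it caused earlier, which makes further resets cheaper.

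\begin{lemma}[Undirected profile]\label{lem:undprofile}
There is a profile with $p_l=p_{-l}$, $T=8n\ln n$ and $\nu\sim2\pi/(T\ln T)$.
\end{lemma}
\begin{proof}
Let $\ell=8\ln n$ and $T=n\ell$. Consider the random walk on $\Z$ that jumps by $m\ne0$ at rate $1/(\pi m^2)$. For $|\zeta|\le\pi$,
\[
\sum_{m\ne0}\frac{1-\cos m\zeta}{\pi m^2}=|\zeta|-\frac{\zeta^2}{2\pi}\ge\frac{|\zeta|}2 .
\]
Its transition probabilities at time $r$ are therefore
\[
h_r(m)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-r(|\zeta|-\zeta^2/(2\pi))}\cos(m\zeta)\,d\zeta .
\]
Rescale $\zeta$ by $r$. By dominated convergence, as $r\to\infty$ with $|m-r|\le1$,
\[
r\,h_r(m)\to\frac1{2\pi}\int_\R e^{-|\zeta|}\cos\zeta\,d\zeta=\frac1{2\pi}.
\]
Consequently
\[
\Lambda:=\int_0^\infty e^{-r/n}\min_{|m-r|\le1}h_r(m)\,dr\sim\frac{\ln n}{2\pi}.
\]

Let $\mathcal C$ be the generator of this walk modulo $n$. It is symmetric, circulant and negative semidefinite, with zero row sums and diagonal entries at least $-\pi/3$. With indices modulo $n$, define
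\[
\mb U(s)=\int_0^\infty e^{-r/n}e^{r\mathcal C}\,\mb e_{\lfloor s-r\rfloor}\,dr .
\]
This vector is nonnegative, its entries have average one, and $\mb U'=\mathcal C\mb U-\mb U/n+\mb e_{\lfloor s\rfloor}$ almost everywhere. If $j\in\Z$ and $s\in[j,j+1]$, then $m=j-\lfloor s-r\rfloor$ satisfies $|m-r|\le1$. Reduction modulo $n$ can only increase transition probabilities, so $U_j(s)\ge\Lambda$.

Put $\boldsymbol\varphi(t)=\mb 1-\mb U(t/\ell)/\Lambda$ and $\phi_j=\max\{\varphi_j,0\}$. Then P1 holds. The entries of $\boldsymbol\varphi$ have average $1-1/\Lambda$, which gives P3. With $J=\mb 1\mb 1^\top/n$, it also gives
\begin{gather*}
\dot{\boldsymbol\varphi}+\boldsymbol\varphi\preceq\boldsymbol\varphi+\frac{\mathcal C\boldsymbol\varphi}{\ell}+\frac{\mb 1-\boldsymbol\varphi}{T}=B\boldsymbol\varphi,\\
B=\Big(1-\frac1T\Big)I+\frac{\mathcal C}{\ell}+\frac{\Lambda}{(\Lambda-1)T}J .
\end{gather*}
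For large $n$ the matrix $B$ is nonnegative, symmetric and circulant. Its row sums are $1+\nu$, where
\[
\nu=\frac1{(\Lambda-1)T}\sim\frac{2\pi}{T\ln T}.
\]
Define $p_l=B_{j,j-l}/(1+\nu)$. Where $\phi_j>0$, P2 follows from $B\boldsymbol\varphi\preceq B\boldsymbol\phi$. Where $\phi_j=0$, its derivative vanishes almost everywhere, so P2 holds there too. Finally, $p_0\to1$, the eigenvalues of $B$ on $\mb 1^\perp$ are at most $1-1/T$, and $\nu=o(1/T)$. This proves P4.
\end{proof}

\begin{theorem}[Switching attains both limits]\label{thm:attain}
Fix $S,\alpha,\gamma$ and $\varepsilon\in(0,1)$. For every sufficiently small $\mu$ there are a regular undirected graph with $O(\mu^{-5})$ agents and $u^*<u<u_2$, and a schedule that switches each agent exactly once every
\[
T=(1+\varepsilon+o(1))\,\Tu(\mu)
\]
time units, such that the solution starting at $x^*\mb 1$ has the following properties.
\begin{enumerate}
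\item Each agent changes task exactly once after each of its switches, within time $4\ln(1/\mu)$, and at no other time.
\item At all times $\frac1N\sum_i\theta_ix_i\ge\frac13\sqrt\varepsilon\,x^*$.
\end{enumerate}
The same holds on a regular directed graph with $\Td$ in place of $\Tu$.
\end{theorem}
\begin{proof}
Use Lemma \ref{lem:undprofile} with $\kappa=(1+\varepsilon)^{-1}$, or Lemma \ref{lem:dirprofile} with $\kappa=(1+\varepsilon)^{-2}$. In both cases $1/4<\kappa<1-\varepsilon/2$. The values of $\nu$ tend to zero and the ratio of consecutive values tends to one, so we can choose $n=n(\mu)$ with $\nu/\mu\to\kappa$. This gives the stated $T$, and $n\le1/\mu$ for small $\mu$. Apply Lemma \ref{lem:track} with $\eta=\sqrt{\varepsilon/2}$.
\end{proof}

\begin{corollary}[Optimal periods]\label{cor:opt}
Fix $S,\alpha,\gamma$. Consider the infimum of $T$ over all graphs, admissible weights, and solutions that rotate within time $T$ without collapsing. As $\mu\to0$ it is asymptotic to $\pi/\sqrt{2\mu}$. Over undirected graphs it is asymptotic to $2\pi/(\mu\ln(1/\mu))$. Both statements remain true if only switching schedules on regular graphs with $u<u_2$ are allowed.
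\end{corollary}
\begin{proof}
The lower bounds are Theorems \ref{thm:dir} and \ref{thm:und}. The solutions in Theorem \ref{thm:attain} do not collapse and rotate within time $T+4\ln(1/\mu)=(1+o(1))T$. Let $\varepsilon\to0$.
\end{proof}

\section{Applications to Multi-Robot Task Allocation}
\paragraph{Spatial teams} On large lattices the condition $u<u_2$ itself forces $\mu$ to be small, because it implies $\mu<(\lambda^*-\lambda_2)/\lambda_2$ when $\lambda_2>0$. This ratio is asymptotic to $2\pi^2/N^2$ on the undirected ring, and to $\pi^2/N$ on the periodic square grid with $N$ agents. By Theorem \ref{thm:und}, with time units restored, sustained rotation in this attention range requires
\[
T\ge(1-o(1))\frac{N^2}{2\pi d\ln N},\qquad T\ge(1-o(1))\frac{2N}{\pi d\ln N},
\]
respectively. For fixed $d$ and a fixed battery life, a sufficiently large ring or grid therefore cannot keep sending every robot to recharge while $u<u_2$, whatever admissible edge law it uses.

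\paragraph{Choice of network} For fixed $\alpha,\gamma$, complete graphs have a spectral gap bounded away from zero. Proposition \ref{prop:gap} shows that they need a period of order at least $1/\mu$. For small $\mu$, the inverse-square network is faster by a factor of order at least $\ln(1/\mu)$, and one-way links reduce the period to order $\mu^{-1/2}$.

\paragraph{Initial allocation} The schedules need not start from agreement. For any sign matrix $\Theta_0$, replacing $\Theta(t)$ by $\Theta_0\Theta(t)$ and $\mb x(0)$ by $x^*\Theta_0\mb 1$ leaves $\mb y=\Theta\mb x/x^*$ unchanged. Theorem \ref{thm:attain} thus holds from every initial allocation.

\section{Final Remarks}
We found the shortest sustainable rotation period of \eqref{eq:model}, to leading order near the bifurcation, for directed and for undirected networks. In both cases switching transformations attain it. The bounds concern rotation that continues indefinitely, and they do not limit the speed of a single reassignment. Sharpness is proved only as $\mu\to0$, on graphs whose size and degree grow in that limit. We leave open the optimal period for bounded-degree graphs and for attention far above $u^*$.

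\begin{thebibliography}{99}
\bibitem{source} A. Bizyaeva, G. Amorim, M. Santos, A. Franci, and N. E. Leonard, ``Switching transformations for decentralized control of opinion patterns in signed networks: application to dynamic task allocation,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 3463--3468, 2022.
\bibitem{tunable} A. Bizyaeva, A. Franci, and N. E. Leonard, ``Nonlinear opinion dynamics with tunable sensitivity,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{altafini} C. Altafini, ``Consensus problems on networks with antagonistic interactions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{proskurnikov} A. V. Proskurnikov, A. S. Matveev, and M. Cao, ``Opinion dynamics in social networks with hostile camps: consensus vs. polarization,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{liu} J. Liu, X. Chen, T. Ba\c{s}ar, and M. A. Belabbas, ``Exponential convergence of the discrete- and continuous-time Altafini models,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
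\bibitem{open} P. Sekercioglu, A. Fontan, and D. V. Dimarogonas, ``Stability of open multi-agent systems over dynamic signed digraphs,'' arXiv:2602.21738, 2026.
\bibitem{fontan} A. Fontan and C. Altafini, ``The role of frustration in collective decision-making dynamical processes on multiagent signed networks,'' arXiv:2105.11396, 2021.
\bibitem{multitopic} A. Bizyaeva, A. Franci, and N. E. Leonard, ``Multi-topic belief formation through bifurcations over signed social networks,'' arXiv:2308.02755, 2023.
\bibitem{adler} M. Adler, H. R\"acke, N. Sivadasan, C. Sohler, and B. V\"ocking, ``Randomized pursuit-evasion in graphs,'' \emph{Combin. Probab. Comput.}, vol. 12, 2003.
\bibitem{rabbit} Y. Babichenko, Y. Peres, R. Peretz, P. Sousi, and P. Winkler, ``Hunter, Cauchy rabbit, and optimal Kakeya sets,'' \emph{Trans. Amer. Math. Soc.}, vol. 366, 2014.
\bibitem{surprise} J. Norris, Y. Peres, and A. Zhai, ``Surprise probabilities in Markov chains,'' arXiv:1408.0822, 2014.
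\bibitem{busenberg} S. Busenberg, D. Fisher, and M. Martelli, ``Better bounds for periodic solutions of differential equations in Banach spaces,'' \emph{Proc. Amer. Math. Soc.}, vol. 98, 1986.
\bibitem{stein} E. M. Stein, \emph{Harmonic Analysis}. Princeton University Press, 1993.
\end{thebibliography}
\end{document}
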